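\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\trans}{^{\top}}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}

\title{\bf An Elementary Proof of Asymptotic Normality for the High-dimensional Partial Gini Covariance via Counting Rank Changes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Zhang, Yang, Wu and Wang (2024): in a sparse linear model with no moment condition on the errors, the estimated partial Gini covariance is asymptotically normal under the null hypothesis and under local alternatives. The original proof uses decoupling for U-processes. We instead condition on the covariates and bound the influence of each error by the number of observations with which it changes order. One martingale inequality, proved here from H\"older's inequality, and one rounding step then linearize the statistic. No Hoeffding decomposition, decoupling, symmetrization or chaining is needed. The conditions on the errors, the sparsity and the dimension are unchanged, and the chi-square limit for a group of coefficients follows from the same argument.
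\end{abstract}

\section{Introduction}\label{sec:intro}

Tests based on ranks remain reliable when regression errors have heavy tails. With more covariates than observations, however, the ranks are computed from the residuals of a penalized fit, and they are discontinuous functions of a high-dimensional estimate. Controlling this dependence is the main task in justifying such a test.

We work with $n$ independent observations $(Y_i,\x_i)$ from the model
\[
Y=\x\trans\beta^*+\eps,
\]
in which $\x=(X_1,\ldots,X_p)\trans$ has mean zero and covariance $\Sigma$, and $\eps$ is independent of $\x$ and need not have a mean. To test whether $\beta_k^*=0$, \citet{ZYWW} introduced the \emph{partial Gini covariance}. Its estimate pairs the ranks of the residuals from the rank Lasso of \citet{Wang2020} with the residuals from a Lasso regression of $X_k$ on the other covariates. Their Theorem~1 gives the normal limit of this statistic under the null hypothesis and under local alternatives. For bounded sparsity it allows $\log p=o(n^{1/3})$. They deal with the discontinuity by decoupling a U-process.

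The underlying phenomenon, asymptotic linearity of rank statistics, goes back to \citet{Jur1969}. For Wilcoxon scores, its remainder was studied by \citet{Jur1973} for one parameter and by \citet{Omelka2007} for a fixed number of parameters. Work in growing dimension has relied on maximal inequalities for degenerate U-processes \citep{FanHan2019}, on smoothing the loss \citep{Cai2024}, or on contiguity \citep{Tu2026}.

In this paper, we prove the theorem of \citet{ZYWW} without these tools. The argument has three steps. First, we condition on the covariates. The Lasso residuals of $X_k$ become fixed weights, so that only one of the two nuisance estimates has to be treated uniformly. Second, we observe that when the errors are slightly shifted, the part of the change in the statistic that involves a given observation is controlled by the number of observations with which it changes order. Given that observation's error, this number is a sum of independent bounded variables. Third, we round the rank Lasso estimate to a single finite grid. The only limit theorem used is the central limit theorem for independent summands.

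The paper proceeds as follows. Section~\ref{sec:2} recalls the statistic and states the linearity bound. Section~\ref{sec:3} gives the limiting distributions, and Section~\ref{sec:4} compares the argument with existing ones. All proofs are in the Supplementary Material that follows the main text.

\section{Partial Gini Covariance and Shifted Ranks}\label{sec:2}

Section~\ref{sec:2.1} writes the estimate as a weighted sum of the ranks of shifted errors. Section~\ref{sec:2.2} shows that such a sum is nearly linear in the shift. Throughout, $c$ and $C$ are positive constants not depending on $n$ or $p$, and $\|V\|_{L^q}=(\E|V|^q)^{1/q}$. The distribution functions of $\eps$ and $\eps_1-\eps_2$ are $F$ and $G$, and $g_0=G'(0)$.

\subsection{The Statistic and Its Nuisance Parameters}\label{sec:2.1}

For $1\le k\le p$, let $\z_k$ be $\x$ with its $k$th coordinate removed. The least squares and Gini regression coefficients are
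\begin{align*}
\gamma_k&=\arg\min_{\gamma}\E(X_k-\gamma\trans\z_k)^2,\\
\theta_{G,k}&=\arg\min_{\theta}\E\big\{|Y_1-Y_2-\theta\trans(\z_{k,1}-\z_{k,2})|-|\eps_1-\eps_2|\big\}.
\end{align*}
The subtracted term does not involve $\theta$; it keeps the Gini loss finite when $\eps$ has no mean. The sparsity levels are $s_X=\max_k\|\gamma_k\|_0$ and $s=\max_k\|\theta_{G,k}\|_0$, taken as usual to be at least one. From now on we fix $k$ and write $\z$, $\gamma$ and $\theta_G$ without this subscript.

The two coefficients are estimated by the Lasso and the rank Lasso:
\begin{align*}
\wh\gamma&=\arg\min_{b}\ \frac1{2n}\sum_i(X_{k,i}-b\trans\z_i)^2+\lambda_X\|b\|_1,\\
\wh\theta&=\arg\min_{b}\ \frac1{n(n-1)}\sum_{i\ne j}|Y_i-Y_j-b\trans(\z_i-\z_j)|+\lambda_Y\|b\|_1.
\end{align*}
Put $U=X_k-\gamma\trans\z$, $\wh U_i=X_{k,i}-\wh\gamma\trans\z_i$ and $\wh\eps_i=Y_i-\wh\theta\trans\z_i$. The estimated partial Gini covariance is
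\[
\wh T=\wh{\mathrm{pGcov}}(Y,X_k\mid\z)=n^{-2}\sum_{i=1}^n\sum_{j=1}^n\wh U_i\{1(\wh\eps_j\le\wh\eps_i)-1/2\}.
\]
For $a\in\mR^n$, let $R_i(a)=\sum_j1(\eps_j+a_j\le\eps_i+a_i)$ be the rank of the $i$th shifted error. Let $W=Y-\theta_G\trans\z-\eps$, which is a linear function of $\x$ alone, and let $\wh\delta=\wh\theta-\theta_G$. Then
\begin{equation}\label{eq:shift}
\wh T=n^{-1}\sum_i\wh U_i\{R_i(\wh a)/n-1/2\},\qquad \wh a_i=W_i-\wh\delta\trans\z_i.
\end{equation}

\subsection{The Linearity of Shifted Ranks in High Dimensions}\label{sec:2.2}

In this subsection only the errors are random, and we assume that $F'$, $G'$ and $|G''|$ are bounded by $B$. Fix weights $u\in\mR^n$. For an array $t=(t_{ij})_{i\ne j}$ of real numbers, define
\[
\xi_{ij}(t)=1(\eps_j-\eps_i\le t_{ij})-1(\eps_j-\eps_i\le0),
\]
\[
\Delta(t)=\frac1n\sum_{i\ne j}u_i\{\xi_{ij}(t)-g_0t_{ij}\},\qquad \tau(t)=\frac1n\sum_{i\ne j}t_{ij}^2.
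\]
When $t_{ij}=a_i-a_j$, the variable $|\xi_{ij}(t)|$ indicates that the shift $a$ changes the order of observations $i$ and $j$.

\begin{lemma}\label{lem:moment}
If $\|u\|_\infty\le1$ and $q\ge2$, then $\|\Delta(t)\|_{L^q}\le C\{q+\tau(t)\}$, where $C$ depends only on $B$.
\end{lemma}

A bound on $q$th moments controls a maximum of $e^q$ variables up to a constant factor. Together with the monotonicity of the indicator, this gives the following uniform statement.

\begin{proposition}\label{prop:linear}
Let $q\ge2$. Suppose that a nonrandom set $\mathcal A\subset\{a\in\mR^n:\|a\|_2^2\le q\}$ is covered by at most $e^q$ cubes of the form $b+[-1/n,1/n]^n$. Then, with $\bar a=n^{-1}\sum_ia_i$,
\[
\E\sup_{a\in\mathcal A}\Big|\sum_iu_i\Big\{\frac{R_i(a)-R_i(0)}n-g_0(a_i-\bar a)\Big\}\Big|\le Cq\|u\|_\infty,
\]
where $C$ depends only on $B$.
\end{proposition}

\section{The Limiting Distributions}\label{sec:3}

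\subsection{The Test for a Single Coefficient}\label{sec:3.1}

We use the regularity conditions of \citet{ZYWW}, with their labels.
\begin{enumerate}
\item[(C1$'$)] The first and second derivatives of $F$ and $G$ exist and are bounded in absolute value by a constant $B$.
\item[(C2)] For a constant $c_1$ and all $v\in\mR^p$, $\E\exp(v\trans\x)\le\exp(c_1\|v\|_2^2/2)$.
\item[(C3)] $s_X\log p=o(n^{1/2})$ and $s\log(p)\{\log(n\vee p)\}^{1/2}=o(n^{1/2})$.
\end{enumerate}
Their theorem is set in the framework of their Section~2.2, which imposes a lower restricted eigenvalue condition and takes the error rates of the two Lasso fits from \citet{Wang2020} and \citet{FanLi2020}. We list these standing inputs explicitly.
\begin{enumerate}
\item[(E1)] For a constant $\kappa>0$, $b\trans\Sigma b\ge\kappa\|b\|_2^2$ whenever $\|b\|_0\le s_X+1$.
\item[(E2)] With $r_n=(n^{-1}\log p)^{1/2}$, we have $\|\wh\theta-\theta_G\|_2=O_p(s^{1/2}r_n)$, $\|\wh\gamma-\gamma\|_1=O_p(s_Xr_n)$ and $\lambda_X=O(r_n)$.
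\end{enumerate}
The exact form of their eigenvalue condition is given in a supplement that we have not seen. We therefore use the weak form (E1), and only for local alternatives. It follows from the usual restricted eigenvalue condition of order $s_X$, whose cones contain all $(s_X+1)$-sparse vectors. If that condition is imposed on the sample covariance with probability tending to one, (E1) follows by taking expectations.

Let $\sigma^2=\E(U^2)/12$. As the limit statements require, $F$ and $\sigma^2$ do not vary with $n$. Note that $g_0=\int(F')^2>0$. The next lemma describes the part $W$ of the shift in \eqref{eq:shift}.

\begin{lemma}\label{lem:W}
Assume (C1$'$), (C2) and (C3), and let $\|\gamma\|_2$ be bounded. Then $\E(UW)=\beta_k^*\E(U^2)$. If $\beta_k^*=0$, then $W=0$ almost surely. If $\beta_k^*=O(n^{-1/2})$ and (E1) holds, then $\E(W^2)=O(n^{-1})$ and $\E(U^2W^2)=o(1)$.
\end{lemma}

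\begin{theorem}[\citealp{ZYWW}, Theorem 1]\label{thm:main}
In the setting (E1)--(E2), assume (C1$'$), (C2) and (C3). Let $\|\wh\theta\|_0\le c_2s$ with probability tending to one, for a constant $c_2$, and let $\|\gamma\|_2$ be bounded.
\begin{enumerate}
\item[(i)] If $\beta_k^*=0$, then $n^{1/2}\wh T\stackrel d\longrightarrow\mathcal N(0,\sigma^2)$.
\item[(ii)] If $\beta_k^*=n^{-1/2}\beta_0$ for a fixed $\beta_0\ne0$, then $n^{1/2}\wh T\stackrel d\longrightarrow\mathcal N\{g_0\beta_0\E(U^2),\sigma^2\}$.
\end{enumerate}
\end{theorem}

We prove both parts at once by establishing the expansion
\begin{equation}\label{eq:expansion}
n^{1/2}\wh T=n^{-1/2}\sum_iU_i\{F(\eps_i)-1/2\}+g_0\beta_0\E(U^2)+o_p(1),
\end{equation}
with $\beta_0=0$ in part (i). The role of (C3) can be read from Proposition~\ref{prop:linear}. Let $L=\log(n\vee p)$. The squared length of $\wh a$ and the logarithm of the number of cubes are both of order $sL$, and the weights $n^{-1/2}\wh U_i$ are at most of order $(L/n)^{1/2}$. The second half of (C3) says that the product of these two orders tends to zero.

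\medskip
\noindent\textit{Remark.} The standing inputs cannot simply be omitted from the theorem. Take $p=n$ and let $U,\eps,\eta_1,\ldots,\eta_{p-1}$ be independent standard normal variables. Set $\z=n^{-1/2}\eta$, $X_k=U+n^{-1/2}\eta_1$, $Y=\eta_1+\eps$ and $\lambda_X=\lambda_Y=r_n$. The gradients of both losses at zero are $O_p(n^{-1/2})$ in the maximum norm, so $\wh\gamma=\wh\theta=0$ with probability tending to one. All the other assumptions hold and $\beta_k^*=0$, but the limit of $n^{1/2}\wh T$ has mean $\mathrm{cov}\{\eta_1,F_Y(Y)\}>0$, where $F_Y$ is the distribution function of $Y$.

\subsection{The Test for a Group of Coefficients}\label{sec:3.2}

Let $\mathcal S$ be an index set of fixed size $d$. Now take $\z$ to be $\x$ with the coordinates in $\mathcal S$ removed, and define $\theta_G$ and $\wh\theta$ accordingly. Regressing each $X_l$, $l\in\mathcal S$, on $\z$ gives $d$-dimensional versions $\mathbf U$, $\wh{\mathbf U}_i$ and $\wh{\mathbf T}$ of $U$, $\wh U_i$ and $\wh T$. Put $\Sigma_G=\E(\mathbf U\mathbf U\trans)/12$ and $\wh\Sigma_G=(12n)^{-1}\sum_i\wh{\mathbf U}_i\wh{\mathbf U}_i\trans$. The same proof yields the chi-square limit in Theorem~2 of \citet{ZYWW}.

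\begin{theorem}\label{thm:group}
Suppose that the assumptions of Theorem~\ref{thm:main} hold for these regressions, that $\|\theta_G\|_0=O(s)$, and that $\Sigma_G$ is fixed and nonsingular.
\begin{enumerate}
\item[(i)] If $\beta^*_{\mathcal S}=0$, then $n\wh{\mathbf T}\trans\wh\Sigma_G^{-1}\wh{\mathbf T}\stackrel d\longrightarrow\chi^2_d$.
\item[(ii)] If $\beta^*_{\mathcal S}=n^{-1/2}\beta_0$ for a fixed $\beta_0\in\mR^d$, the limit is noncentral $\chi_d^2$ with noncentrality parameter $144g_0^2\beta_0\trans\Sigma_G\beta_0$.
\end{enumerate}
\end{theorem}

\section{Comparison with Existing Arguments}\label{sec:4}

\subsection{Comparison with Arguments Based on U-processes}

The only earlier proof of Theorem~\ref{thm:main} known to us is that of \citet{ZYWW}, and our comparison relies on its description in their Section~3.1. The standard treatment of a U-process splits it into an empirical process and a degenerate part. Each needs a maximal inequality, and the one for the degenerate part rests on decoupling or symmetrization together with entropy bounds \citep{Nolan1987,Sherman1994,delaPena1999,FanHan2019}. Lemma~\ref{lem:moment} treats the sum as a whole, and its high moments make a single grid sufficient.

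The two familiar elementary shortcuts fall short of (C3). Suppose that $\tau(t)$ is of order $q$. The bounded differences inequality allows each observation to pass all the others, and gives $(nq)^{1/2}$ in place of $q$ in Lemma~\ref{lem:moment}. Averaging over disjoint pairs \citep{Hoeffding1963} and applying Bernstein's inequality gives $n^{1/4}q^{3/4}$, which is $o(n^{1/2})$ only if $q=o(n^{1/3})$. Counting the actual changes of order avoids both losses.

The individual devices we use are known. The martingale inequality \eqref{eq:rio} is from \citet{Rio2009}. Bounding fluctuations by the influence of single coordinates is the idea of \citet{Efron1981}, extended to higher moments by \citet{Boucheron2005}. Bracketing indicators according to the signs of their weights is standard for residual empirical processes \citep{Koul2002}, and replacing null ranks by $F(\eps_i)$ is classical \citep{Hajek1967}. Conditioning on the design and bounding the bias by the Lasso optimality condition come from the debiased Lasso \citep{ZhangZhang2014,vandeGeer2014}. Our contribution is the counting proof of Lemma~\ref{lem:moment} and the reduction of the whole theorem to it.

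\subsection{Comparison with Arguments Based on Smoothing or Contiguity}

\citet{Cai2024} remove the discontinuity by convolving the rank loss with a kernel, so their results concern a different statistic. \citet{Tu2026} use contiguity to treat unpenalized rank regression with general scores in growing dimension. They assume that the error density $f$ is positive and that $f'(\eps)/f(\eps)$ is sub-exponential. Condition (C1$'$) implies neither property, nor even finite Fisher information. This is also why we prove part (ii) directly rather than deduce it from part (i) by contiguity.

\bigskip
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}

\section{Proof of Lemma~\ref{lem:moment}}

For $q\ge2$, bounded martingale differences $d_1,\ldots,d_n$ satisfy
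\begin{equation}\label{eq:rio}
\Big\|\sum_id_i\Big\|_{L^q}^2\le(q-1)\sum_i\|d_i\|_{L^q}^2.
\end{equation}
We include the proof of this inequality of \citet{Rio2009}. Let $A$ and $D$ be bounded, with $\E(D\mid A)=0$ and $\|A\|_{L^q}>0$. By Jensen's inequality, $M(r)=\E|A+rD|^q\ge M(0)>0$. Thus $H=M^{2/q}$ has $H'(0)=0$. Since $2/q\le1$, H\"older's inequality gives
\[
H''\le(2/q)M^{2/q-1}M''=2(q-1)M^{2/q-1}\E(|A+rD|^{q-2}D^2)\le2(q-1)\|D\|_{L^q}^2.
\]
Hence $\|A+D\|_{L^q}^2\le\|A\|_{L^q}^2+(q-1)\|D\|_{L^q}^2$. This also holds for $A=0$, and \eqref{eq:rio} follows by induction.

Now drop $t$ from the notation. Since $\E\xi_{ij}=G(t_{ij})-G(0)$, Taylor's formula gives $|\E\Delta|\le B\tau/2$. To bound the fluctuation, count the changes of order that involve observation $i$:
\[
N_i=\sum_{j:\,j\ne i}(|\xi_{ij}|+|\xi_{ji}|).
\]
Let $d_i=\E(\Delta\mid\eps_1,\ldots,\eps_i)-\E(\Delta\mid\eps_1,\ldots,\eps_{i-1})$. Terms of $\Delta$ that do not involve $\eps_i$ cancel in $d_i$. What remains is $n^{-1}\sum_{j:\,j\ne i}(u_i\xi_{ij}+u_j\xi_{ji})$, which is at most $N_i/n$ in absolute value. Therefore $\|d_i\|_{L^q}\le2\|N_i\|_{L^q}/n$.

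Given $\eps_i$, the variables $|\xi_{ij}|$ and $|\xi_{ji}|$ indicate that $\eps_j$ lies in intervals of lengths $|t_{ij}|$ and $|t_{ji}|$. The summands of $N_i$ are then independent, lie in $[0,2]$, and have means at most $B(|t_{ij}|+|t_{ji}|)$. Applying \eqref{eq:rio} conditionally to the centered summands, we get
\[
\|N_i\|_{L^q}\le B\sum_{j:\,j\ne i}(|t_{ij}|+|t_{ji}|)+2(qn)^{1/2}.
\]
By the Cauchy--Schwarz inequality, $\sum_i\|N_i\|_{L^q}^2\le8n^2(B^2\tau+q)$. A second application of \eqref{eq:rio}, to $\Delta-\E\Delta=\sum_id_i$, gives
\[
\|\Delta-\E\Delta\|_{L^q}^2\le32q(B^2\tau+q)\le C(q+\tau)^2.
\]
This proves the lemma. \qed

\section{Proof of Proposition~\ref{prop:linear}}

By scaling, assume $\|u\|_\infty=1$, and discard the cubes that miss $\mathcal A$. To a cube with center $b$ attach the two arrays
\[
t^\pm_{ij}=b_i-b_j\pm2\,\mathrm{sign}(u_i)/n.
\]
Let $a\in\mathcal A$ lie in this cube and put $t_{ij}=a_i-a_j$, so that the sum in the proposition equals $\Delta(t)$. By monotonicity, $u_i\xi_{ij}(t^-)\le u_i\xi_{ij}(t)\le u_i\xi_{ij}(t^+)$. Since $|t^\pm_{ij}-t_{ij}|\le4/n$ and $\tau(t)\le2\|a\|_2^2$, we have
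\[
\Delta(t^-)-4B\le\Delta(t)\le\Delta(t^+)+4B,\qquad\tau(t^\pm)\le4q+32.
\]
The supremum is thus at most $4B+\max|\Delta(t^\pm)|$, where the maximum runs over at most $2e^q$ arrays. By Lemma~\ref{lem:moment},
\[
\E\max|\Delta(t^\pm)|\le\Big\{\sum\E|\Delta(t^\pm)|^q\Big\}^{1/q}\le(2e^q)^{1/q}Cq,
\]
and $(2e^q)^{1/q}\le2e$. \qed

\section{Proof of Lemma~\ref{lem:W}}

We have $W=v\trans\x$ with $v_k=\beta_k^*$, so $\E(U\z)=0$ gives $\E(UW)=\beta_k^*\E(U^2)$. Let
\[
\phi(y)=\E(|\eps_1-\eps_2+y|-|\eps_1-\eps_2|)=\int_0^{|y|}\{2G(r)-1\}\,dr.
\]
As $G(0)=1/2$, $0\le G'\le B$ and $G'(0)>0$, we have $cy^2/(1+|y|)\le\phi(y)\le By^2$. The Gini loss at $\theta_G$ is $\E\phi(D)$ with $D=W_1-W_2$. It is at most the loss at $\beta^*_{-k}$, which is $\E\phi\{\beta_k^*(X_{k,1}-X_{k,2})\}$. Hence
\begin{equation}\label{eq:compare}
\E\{D^2/(1+|D|)\}\le C(\beta_k^*)^2.
\end{equation}
Put $w^2=\E(W^2)=\E(D^2)/2$. If $\beta_k^*=0$, then \eqref{eq:compare} gives $w=0$.

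For the last assertion, define $b_l\in\mR^p$ by $b_l\trans\x=X_l-\gamma_l\trans\z_l$. By (E1), $b_l\trans\Sigma b_l\ge\kappa\|b_l\|_2^2\ge\kappa\|b_l\|_2>0$. The normal equations then show that $\Sigma$ has an inverse with columns $b_l/(b_l\trans\Sigma b_l)$. Each has $\ell_1$ norm at most $(s_X+1)^{1/2}/\kappa\le Cn^{1/4}$. This bounds the eigenvalues of $\Sigma^{-1}$, so $\|v\|_2^2\le Cn^{1/4}w^2$. By the Cauchy--Schwarz inequality, \eqref{eq:compare} and (C2),
\[
4w^4\le\E\Big(\frac{D^2}{1+|D|}\Big)\,\E(D^2+|D|^3)\le\frac Cn(w^2+\|v\|_2^3)\le\frac Cn(w^2+n^{1/2}w^3).
\]
Thus $nw^2\le C(1+n^{1/2}w)$, which gives $w^2=O(n^{-1})$. Finally, (C2) yields $\E(U^2W^2)\le C\|v\|_2^2=O(n^{-3/4})$. \qed

\section{Proof of Theorem~\ref{thm:main}}

Recall that $L=\log(n\vee p)$. Either $L\le4\log p$, or both sparsity levels are below $n^{1/4}$. In both cases (C3) gives
\[
s_XL=o(n^{1/2}),\qquad sL^{3/2}=o(n^{1/2}).
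\]
Let $h_1,\ldots,h_n\in[-1,1]$ be any weights that depend only on the errors, and let $\wh\Sigma=n^{-1}\sum_i\x_i\x_i\trans$. Then
\[
\max_i|U_i|+\max_i\|\z_i\|_\infty+\Big\|n^{-1/2}\sum_ih_i\z_i\Big\|_\infty+n^{1/2}\|\wh\Sigma-\Sigma\|_{\max}=O_p(L^{1/2}),
\]
where $\|\cdot\|_{\max}$ is the largest absolute entry. This is a union bound. The first three terms use the sub-Gaussian tails given by (C2). The last uses Bernstein's inequality, by which each entry of $\wh\Sigma-\Sigma$ exceeds $r\in(0,1]$ in absolute value with probability at most $2e^{-cnr^2}$ \citep[Section 2.8]{Vershynin2018}.

Since $\wh U_i-U_i=(\gamma-\wh\gamma)\trans\z_i$, condition (E2) gives
\begin{equation}\label{eq:U}
\max_i|\wh U_i-U_i|+\Big|n^{-1/2}\sum_ih_i(\wh U_i-U_i)\Big|=O_p(n^{-1/2}s_XL)=o_p(1).
\end{equation}
With probability tending to one, $\|\wh\delta\|_0\le m=\lceil(c_2+1)s\rceil$. Hence $\|\wh\delta\|_1=O_p\{s(L/n)^{1/2}\}$ and
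\[
\sum_i(\wh\delta\trans\z_i)^2\le nc_1\|\wh\delta\|_2^2+n\|\wh\Sigma-\Sigma\|_{\max}\|\wh\delta\|_1^2=O_p(sL).
\]
Lemma~\ref{lem:W} gives $\sum_iW_i^2=O_p(1)$, so $\|\wh a\|_2^2=O_p(sL)$.

\medskip
\noindent\textbf{Step 1: linearization.} Choose $q=q_n$ with $q/(sL)\to\infty$ and $q(L/n)^{1/2}\to0$. Let $\mathcal A$ consist of the vectors $a=(W_i-\delta\trans\z_i)_{i\le n}$ with $\|\delta\|_0\le m$, $\|\delta\|_\infty\le1$ and $\|a\|_2^2\le q$. Then $\wh a\in\mathcal A$ with probability tending to one.

Round each coordinate of $\delta$ toward zero to a multiple of $n^{-2}$. For large $n$ there are at most $\{p(2n^2+1)\}^m\le e^q$ possible results. Rounding moves each $a_i$ by at most $mn^{-2}\max_j\|\z_j\|_\infty$, which is below $1/n$ with probability tending to one. This event, the set $\mathcal A$ and the weights $u_i=n^{-1/2}\wh U_i$ depend only on the covariates. We may therefore apply Proposition~\ref{prop:linear} conditionally on the covariates. Since $q\|u\|_\infty=O_p\{q(L/n)^{1/2}\}=o_p(1)$, Markov's inequality and \eqref{eq:shift} give
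\begin{equation}\label{eq:linearized}
n^{1/2}\wh T=n^{-1/2}\sum_i\wh U_i\Big\{\frac{R_i(0)}n-\frac12\Big\}+g_0\,n^{-1/2}\sum_i\wh U_i(\wh a_i-\bar a)+o_p(1),
\end{equation}
where now $\bar a=n^{-1}\sum_i\wh a_i$.

\medskip
\noindent\textbf{Step 2: the drift.} Write
\[
\wh U_i(\wh a_i-\bar a)=U_iW_i+(\wh U_i-U_i)W_i-\wh U_i\z_i\trans\wh\delta-\wh U_i\bar a,
\]
and apply $n^{-1/2}\sum_i$ to each of the four terms.
\begin{itemize}
\item The first sum has mean $\beta_0\E(U^2)$ and variance at most $\E(U^2W^2)=o(1)$, by Lemma~\ref{lem:W}.
\item The second is bounded by $\max_i|\wh U_i-U_i|\,(\sum_iW_i^2)^{1/2}=o_p(1)$.
\item The optimality condition for $\wh\gamma$ gives $\|n^{-1}\sum_i\wh U_i\z_i\|_\infty\le\lambda_X$. So the third is bounded by $n^{1/2}\lambda_X\|\wh\delta\|_1=O_p(n^{-1/2}sL)=o_p(1)$.
\item The fourth is $o_p(1)$, because $|\bar a|\le n^{-1/2}\|\wh a\|_2=o_p(1)$ and $n^{-1/2}\sum_i\wh U_i=O_p(1)$ by \eqref{eq:U} with $h_i=1$.
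\end{itemize}
The second term of \eqref{eq:linearized} is therefore $g_0\beta_0\E(U^2)+o_p(1)$.

\medskip
\noindent\textbf{Step 3: the leading term.} By \eqref{eq:U} with $h_i=R_i(0)/n-1/2$, we may replace $\wh U_i$ by $U_i$ in the first term of \eqref{eq:linearized}. The $U_i$ are centered and independent of one another and of the errors. Given $\eps_1$, the variable $R_1(0)-1$ is binomial with parameters $n-1$ and $F(\eps_1)$. Hence
\[
\E\Big[n^{-1/2}\sum_iU_i\Big\{\frac{R_i(0)}n-F(\eps_i)\Big\}\Big]^2=\E(U^2)\,\E\Big\{\frac{R_1(0)}n-F(\eps_1)\Big\}^2=O(n^{-1}).
\]
This proves \eqref{eq:expansion}. Since $F(\eps)$ is uniform on $[0,1]$, the independent summands in \eqref{eq:expansion} have mean zero and variance $\sigma^2$. Their fourth moments are bounded, by (C2) and the bound on $\|\gamma\|_2$. Lyapunov's central limit theorem gives (i) and (ii). \qed

\section{Proof of Theorem~\ref{thm:group}}

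In the proof of Lemma~\ref{lem:W}, compare $\theta_G$ with $\beta^*_{-\mathcal S}$. The right side of \eqref{eq:compare} becomes $C\|\beta^*_{\mathcal S}\|_2^2$, and $\E(\mathbf UW)=12\Sigma_G\beta^*_{\mathcal S}$. The rest of that proof is unchanged. The proof of Theorem~\ref{thm:main}, applied to each coordinate with $m=O(s)$, now gives
\[
n^{1/2}\wh{\mathbf T}=n^{-1/2}\sum_i\mathbf U_i\{F(\eps_i)-1/2\}+12g_0\Sigma_G\beta_0+o_p(1)\stackrel d\longrightarrow\mathcal N(12g_0\Sigma_G\beta_0,\Sigma_G).
\]
By \eqref{eq:U} and Chebyshev's inequality, $\wh\Sigma_G\to\Sigma_G$ in probability. Both parts follow from Slutsky's theorem. \qed

\begin{thebibliography}{99}

\bibitem[Boucheron et al.(2005)]{Boucheron2005}
Boucheron, S., Bousquet, O., Lugosi, G. and Massart, P. (2005), `Moment inequalities for functions of independent random variables', \emph{Annals of Probability} \textbf{33}, 514--560.

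\bibitem[Cai et al.(2024)]{Cai2024}
Cai, L., Guo, X., Lian, H. and Zhu, L. (2024), `Statistical inference for high-dimensional convoluted rank regression', arXiv:2405.14652.

\bibitem[de la Pe\~na and Gin\'e(1999)]{delaPena1999}
de la Pe\~na, V. H. and Gin\'e, E. (1999), \emph{Decoupling: From Dependence to Independence}, Springer.

\bibitem[Efron and Stein(1981)]{Efron1981}
Efron, B. and Stein, C. (1981), `The jackknife estimate of variance', \emph{Annals of Statistics} \textbf{9}, 586--596.

\bibitem[Fan et al.(2020)]{FanLi2020}
Fan, J., Li, R., Zhang, C.-H. and Zou, H. (2020), \emph{Statistical Foundations of Data Science}, CRC Press.

\bibitem[Fan et al.(2019)]{FanHan2019}
Fan, Y., Han, F., Li, W. and Zhou, X.-H. (2019), `On rank estimators in increasing dimensions', arXiv:1908.05255.

\bibitem[H\'ajek and \v{S}id\'ak(1967)]{Hajek1967}
H\'ajek, J. and \v{S}id\'ak, Z. (1967), \emph{Theory of Rank Tests}, Academia, Prague.

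\bibitem[Hoeffding(1963)]{Hoeffding1963}
Hoeffding, W. (1963), `Probability inequalities for sums of bounded random variables', \emph{Journal of the American Statistical Association} \textbf{58}, 13--30.

\bibitem[Jure\v{c}kov\'a(1969)]{Jur1969}
Jure\v{c}kov\'a, J. (1969), `Asymptotic linearity of a rank statistic in regression parameter', \emph{Annals of Mathematical Statistics} \textbf{40}, 1889--1900.

\bibitem[Jure\v{c}kov\'a(1973)]{Jur1973}
Jure\v{c}kov\'a, J. (1973), `Central limit theorem for Wilcoxon rank statistics process', \emph{Annals of Statistics} \textbf{1}, 1046--1060.

\bibitem[Koul(2002)]{Koul2002}
Koul, H. L. (2002), \emph{Weighted Empirical Processes in Dynamic Nonlinear Models}, 2nd edn, Springer.

\bibitem[Nolan and Pollard(1987)]{Nolan1987}
Nolan, D. and Pollard, D. (1987), `U-processes: rates of convergence', \emph{Annals of Statistics} \textbf{15}, 780--799.

\bibitem[Omelka(2007)]{Omelka2007}
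Omelka, M. (2007), `Second-order linearity of Wilcoxon statistics', \emph{Annals of the Institute of Statistical Mathematics} \textbf{59}, 385--402.

\bibitem[Rio(2009)]{Rio2009}
Rio, E. (2009), `Moment inequalities for sums of dependent random variables under projective conditions', \emph{Journal of Theoretical Probability} \textbf{22}, 146--163.

\bibitem[Sherman(1994)]{Sherman1994}
Sherman, R. P. (1994), `Maximal inequalities for degenerate U-processes with applications to optimization estimators', \emph{Annals of Statistics} \textbf{22}, 439--459.

\bibitem[Tu et al.(2026)]{Tu2026}
Tu, J., Wu, S., Zhang, Y. and Zhou, W.-X. (2026), `Generalized rank regression', arXiv:2605.23318.

\bibitem[van de Geer et al.(2014)]{vandeGeer2014}
van de Geer, S., B\"uhlmann, P., Ritov, Y. and Dezeure, R. (2014), `On asymptotically optimal confidence regions and tests for high-dimensional models', \emph{Annals of Statistics} \textbf{42}, 1166--1202.

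\bibitem[Vershynin(2018)]{Vershynin2018}
Vershynin, R. (2018), \emph{High-Dimensional Probability}, Cambridge University Press.

\bibitem[Wang et al.(2020)]{Wang2020}
Wang, L., Peng, B., Bradic, J., Li, R. and Wu, Y. (2020), `A tuning-free robust and efficient approach to high-dimensional regression', \emph{Journal of the American Statistical Association} \textbf{115}, 1700--1714.

\bibitem[Zhang and Zhang(2014)]{ZhangZhang2014}
Zhang, C.-H. and Zhang, S. S. (2014), `Confidence intervals for low dimensional parameters in high dimensional linear models', \emph{Journal of the Royal Statistical Society, Series B} \textbf{76}, 217--242.

\bibitem[Zhang et al.(2024)]{ZYWW}
Zhang, Y., Yang, S., Wu, Y. and Wang, L. (2024), `Robust inference for high-dimensional linear models with heavy-tailed errors via partial Gini covariance', arXiv:2411.12578.

\end{thebibliography}
\end{document}
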